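# Debiased Block Gradients for Game-Focused Learning: The Exact Block Size Threshold

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Game-focused learning trains an adversary model by differentiating through the defender's optimization problem. To make this affordable in network security games, Wang, Perrault, Mate and Tambe differentiate through one random block of variables. Their main theorem bounds the distance between the resulting Jacobian and the corresponding block of the true one. We find the exact worst case of this distance, which does not vanish as the problem grows. We then show that one Hessian block suffices to estimate the *whole* Jacobian with arbitrarily small bias, under any linear constraints. For the constraints of a network security game, we also find the exact price in variance. Suppose the Hessian has spectrum in $[1,\kappa]$, the block holds a fraction $\rho$ of the variables, and $a=(\kappa-1)/(\kappa+1)$. As the dimension grows and then the bias tends to zero, the optimal second moment tends to
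$$1+\frac{(1-\rho)a^2}{\rho(\rho-a^2)}\quad\text{if }\rho>a^2,\qquad\text{and to }\infty\quad\text{if }\rho\le a^2 .$$
The lower bound also holds when the block is selected adaptively.

## KEYWORDS

Game-focused learning; Differentiable optimization; Random blocks; Minimax estimation

## 1 INTRODUCTION

In a *network security game* (NSG), a defender spreads a limited budget over the edges of a graph to intercept an attacker whose behavior is learned from data. *Game-focused learning* [14] trains the attacker model on the quality of the resulting defense. Every training step needs the Jacobian of a quadratic program, and hence a Hessian with one row per edge.

Wang et al. [16] reduce this cost by computing only a principal block of the Hessian. Their Theorem 7.3 compares the Jacobian of the block program with one block of the true Jacobian. It does not control the rest of the Jacobian, and the error it allows does not disappear when blocks are averaged. Stochastic gradient descent, however, calls for an estimate of the entire gradient with small bias and bounded second moment. We ask when one Hessian block can provide such an estimate.

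We make three contributions. First, we compute the exact worst-case error of the block Jacobian of [16]. Second, we give an estimator of the whole Jacobian that reads one Hessian block and whose bias decreases geometrically with its depth. Under arbitrary linear constraints, its second moment can be kept bounded whenever $\rho>(\kappa-1)/(\kappa+3)$. Third, for a class of constraints that includes those of NSGs, we prove that this estimator is asymptotically minimax optimal, with the exact constant and the exact threshold $\rho=a^2$. This is our main result, Theorem 5.4.

*Related Work.* Differentiation through quadratic programs [2] and its recent refinements [8, 9] use the entire Hessian. Zhang et al. [17] remove the bias of Hessian-vector products computed in random subspaces. Those products are linear in the Hessian, whereas the Jacobian involves its inverse. For unconstrained problems, Mutný et al. [10] show that a determinantal block gives the expected block inverse $(Q+\alpha I)^{-1}$. This is a damped inverse, and their sampling law depends on all of $Q$. Niu et al. [12] correct the inversion bias caused by sampling rows of a data matrix, where every variable is retained. Ameli et al. [1] estimate the spectrum of a matrix from a principal submatrix. We know of no earlier result giving the threshold or the optimal second moment for estimating an inverse from one principal block, even without constraints.

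Several of our tools are classical. The ideal form of our estimator is a Horvitz–Thompson estimator [5], as used for subgraph counts and walk sums in [6, 7]. We compute it by degrading the sample further and extrapolating back, an idea from simulation-extrapolation [3]. The observation that unbiasedness can force the form of an estimator goes back at least to Goodman [4]. We also use biased Fourier expansions [13]. The new ingredients are the dimension-free inequalities of Sections 9 and 10 and the matching lower bound of Section 11.

## 2 BACKGROUND

*Game-Focused Learning.* Near a local optimum, the defender's problem is replaced by the quadratic program
$$\min_x\ \tfrac12x^\top Qx+p^\top x\quad\text{s.t.}\quad Gx\le h,\ \ Ax=b .$$
The model parameters $\theta$ are updated using $\frac{df}{dx^*}\frac{dx^*}{dp}\frac{dp}{d\theta}$, where $f$ is the defender's true loss. As in [16], $Q$ is positive definite. We assume that bounds on its spectrum are known, and rescale so that $I\preceq Q\preceq\kappa I$ with $\kappa>1$. We call such matrices *admissible*. Throughout,
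$$a=\frac{\kappa-1}{\kappa+1},\qquad \sigma=\frac{\kappa+1}{2}=\frac1{1-a}.$$

*The Jacobian.* Let $V$ be the null space of the active constraints, $Z$ an orthonormal basis of $V$, and $\Pi=ZZ^\top$. If the active constraints are linearly independent and strict complementarity holds, differentiating the KKT conditions gives [2, 8]
$$\frac{dx^*}{dp}=-H,\qquad H=H_V(Q)=Z(Z^\top QZ)^{-1}Z^\top. \tag{1}$$
Our results concern the matrix (1), which is defined for every subspace $V$.

Variables held at a bound have zero rows and columns in $H$. We discard them and let $n$ count the remaining variables. The *coherence* of the constraints is $\chi(V)=\max_i(I-\Pi)_{ii}$. In an NSG only the budget constraint remains, so $V$ is $\mathbb R^n$ or $\mathbf 1^\perp$, and $\chi(V)\le1/n$.

*The Block Jacobian.* Freezing the variables outside $C\subseteq[n]$ replaces $V$ by $V_C=\{x\in V:x_{\bar C}=0\}$. The error of the block Jacobian is therefore $E_C=(H_V(Q)-H_{V_C}(Q))_{CC}$. Theorem 7.3 of [16] states that
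$$\|E_C\|\le\frac{\Delta+\Delta_C}{\mu_{\min}(Q)}\max(\lambda^*,1)\,\|K_{CC}^{-1}\|\,\|H_{CC}\|. \tag{2}$$
Here $\Delta=\|G^\top G+A^\top A\|$, $\Delta_C=\|Q_{\bar CC}\|^2$, $\mu_{\min}$ is the least eigenvalue, $\lambda^*$ is the dual solution, and $K_{CC}$ is the KKT matrix of the block program.

## 3 PROBLEM STATEMENT

A *block rule of size $k$* knows $V$ and $\kappa$. It picks a set $C$ of $k$ indices one at a time. Each pick may depend on internal randomness and on the entries of $Q$ among the earlier picks. Having seen $Q_{CC}$, the rule returns a symmetric $n\times n$ matrix $\widetilde H$. All three selection methods of [16] are allowed, since the optimum and the first derivatives that they use can be held fixed while $Q$ varies.

The *bias* and the *second moment* of a rule are
$$\sup_Q\|\mathbb E\widetilde H-H_V(Q)\|\qquad\text{and}\qquad\sup_Q\|\mathbb E\widetilde H^2\|,$$
where $Q$ ranges over admissible matrices. By the chain rule, they bound the bias and second moment of the training gradient, up to the norms of its other two factors. The exact Jacobian has second moment $1$ when $V\ne\{0\}$.

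Our goal is to find $M(V,k,\epsilon)$, the infimum of the second moment over rules of size $k$ with bias at most $\epsilon$.

## 4 PLAIN BLOCK GAME-FOCUSED LEARNING

We first settle the worst case of the quantity in (2).

**Theorem 4.1.** *For every $V$ and $C$, we have $0\preceq E_C\preceq H_{CC}$. Suppose $\{0\}\ne V_C\ne V$, and let*
$$\gamma=\min\{\|w_{\bar C}\|:\ w\in V\cap V_C^\perp,\ \|w\|=1\}.$$
*Then*
$$\max_{Q\text{ admissible}}\|E_C\|=1-\gamma^2+\big(\max\{\gamma-\kappa^{-1/2},0\}\big)^2. \tag{3}$$
*If $V=\mathbf 1^\perp$ and $2\le|C|<n$, then $\gamma^2=|C|/n$.*

Formula (3) involves neither multipliers nor the inverse of a KKT matrix. In the unconstrained case $\gamma=1$, the semidefinite ordering is well known (see [11]), and (3) is the matrix form of the Shisha–Mond inequality [15].

*Issues of the Plain Block Jacobian.*

- *Weak guarantee:* If $K_{CC}$ is invertible and contains an active constraint, the factor multiplying $\|H_{CC}\|$ in (2) is at least $1$ (Section 7.1). In that case, (2) would also hold with the block Jacobian replaced by zero.
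- *Persistent bias:* The errors are positive semidefinite, so they cannot cancel. For example, let $V=\mathbb R^n$ and let $Q$ be a direct sum of copies of $\sigma\left(\begin{smallmatrix}1&-a\\-a&1\end{smallmatrix}\right)$. If indices are sampled independently at rate $\rho$, a sampled diagonal entry is too small on average by the fraction $(1-\rho)a^2$, however large $n$ is.

## 5 IMPROVING BLOCK GAME-FOCUSED LEARNING

### 5.1 Extrapolated Block Jacobian

For $S\subseteq[n]$, let $D_S$ be the coordinate projection onto $S$, and put $Q^{[S]}=I+D_S(Q-I)D_S$. This matrix is admissible and depends only on $Q_{SS}$. For a step $0<\eta\le1/\kappa$ and a depth $t\ge1$, define
$$F(S)=\eta\sum_{j=0}^{t-1}\big(\Pi-\eta\,\Pi Q^{[S]}\Pi\big)^j\,\Pi. \tag{4}$$
This is a truncated Neumann series for $H_V(Q^{[S]})$. Algorithm 1 evaluates it on random sub-blocks of $C$ and extrapolates the retention rate to $1/\rho$.

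> **Algorithm 1: Extrapolated Block Jacobian**
>
> **Input:** rate $\rho\in(0,1)$, step $\eta$, depth $t$, number of repetitions $R$.
> 1. Put each index in $C$ independently with probability $\rho$, and compute $Q_{CC}$.
> 2. For $i=0,\dots,2t$, let $F_i$ be the average of $F(S)$ over $R$ fresh subsets $S\subseteq C$. Each subset keeps every index of $C$ independently with probability $i/(2t)$.
>
> **Return:** $\widetilde H=\sum_i\ell_iF_i$, where $\ell_i=\prod_{0\le j\le 2t,\ j\ne i}\frac{2t/\rho-j}{i-j}$.

Back-propagation only needs the product of $\widetilde H$ with a vector. This takes $O(Rt^2)$ products with $Q_{CC}$ and $\Pi$, each of which costs $O(|C|^2+n)$ in an NSG. The block size is random, and Section 11.1 shows how to cap it.

### 5.2 Approximation Guarantees

Write $\beta=(1-\rho)/\rho$ and $\xi=(2e/\rho)^{4t}/R$. The term $\xi$ bounds the simulation noise. It can be made arbitrarily small without reading more of the Hessian.

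**Theorem 5.1.** *For every $V$ and every $\rho\in(0,1)$, Algorithm 1 has bias at most $(1-\eta)^t$, and $\|\widetilde H\|\le(2e/\rho)^{2t}$ always.*

With $\eta=1/\kappa$ and $t=\lceil\kappa\ln(1/\epsilon)\rceil$, the bias is at most $\epsilon$. The second moment is then polynomial in $1/\epsilon$ and independent of $n$. For large enough blocks, the dependence on $\epsilon$ disappears.

**Theorem 5.2.** *Let $\rho>(\kappa-1)/(\kappa+3)$, so that $c=1-\beta(\kappa-1)/4>0$. For every $V$, Algorithm 1 with $\eta=c\rho^2/\kappa^2$ has second moment at most*
$$\frac1c+\frac2{c^2}(1-c\eta)^{t/2}+\xi .$$

This bound does not depend on the number or the conditioning of the constraints. For incoherent constraints, smaller blocks suffice. Define
$$M^*=1+\frac{(1-\rho)a^2}{\rho(\rho-a^2)}\ \text{ if }\rho>a^2,\qquad M^*=\infty\ \text{ if }\rho\le a^2 .$$

**Theorem 5.3.** *Let $\rho>a^2$. There are $L,\delta_0>0$ and $r\in(0,1)$, depending only on $\rho$ and $\kappa$, with the following property. If $t\chi(V)\le\delta_0$, then Algorithm 1 with $\eta=1/\kappa$ has second moment at most*
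$$M^*+L\big(r^t+\sqrt{t\chi(V)}\big)+\xi .$$

In an NSG the depth may be proportional to $n$. A bounded second moment is therefore compatible with a bias exponentially small in $n$. Our main theorem shows that no block rule improves on $M^*$.

**Theorem 5.4.** *Fix $\kappa>1$ and $\rho\in(0,1)$. Let $V_n\subseteq\mathbb R^n$ satisfy $\chi(V_n)\to0$, and let $k_n/n\to\rho$. Let $\underline M(\epsilon)$ and $\overline M(\epsilon)$ be the lower and upper limits of $M(V_n,k_n,\epsilon)$ as $n\to\infty$. Then*
$$\lim_{\epsilon\downarrow0}\underline M(\epsilon)=\lim_{\epsilon\downarrow0}\overline M(\epsilon)=M^*. \tag{5}$$
*If $\rho<a^2$, there are $c_1,c_2>0$, depending only on $\rho$ and $\kappa$, such that for all small $\epsilon$,*
$$\epsilon^{-c_1}\le\underline M(\epsilon)\le\overline M(\epsilon)\le\epsilon^{-c_2}. \tag{6}$$

For example, a block with half of the variables permits vanishing bias with bounded second moment exactly when $\kappa<3+2\sqrt2$. At $\kappa=3$, the optimal second moment is $2$. The theorem also shows that uniform sampling is asymptotically optimal in the worst case.

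## 6 CONCLUSIONS

The plain block Jacobian has a persistent error, and extrapolation within the sampled block makes the bias arbitrarily small. Under NSG constraints, the cost in variance stays bounded exactly when the block fraction exceeds $((\kappa-1)/(\kappa+1))^2$, and Algorithm 1 attains the optimal constant.

Two quantities remain undetermined. One is the exponent in (6). The other is the threshold for the worst coherent constraints, which we place between $a^2$ and $(\kappa-1)/(\kappa+3)$.

Our lower bounds concern access to one principal block and range over all admissible Hessians. We do not claim that the hard Hessians arise from a particular attacker model. For bias $\epsilon$ and $\xi\le\epsilon$, the number of products used by Algorithm 1 is polynomial in $1/\epsilon$. The degree can be large, and we have not tested the method empirically.

# SUPPLEMENTARY MATERIAL

## 7 PROOF OF THEOREM 4.1

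*Proof.* For any $Q$-orthonormal basis $(x_j)$ of $V$, we have $H_V(Q)=\sum_jx_jx_j^\top$. Choose one that extends a $Q$-orthonormal basis of $V_C$. This gives $0\preceq E_C\preceq H_{CC}$ and, when $V_C\ne V$,
$$\|E_C\|=\max\{\|x_C\|^2:\ x\in V,\ Qx\perp V_C,\ x^\top Qx=1\}.$$

Take such an $x$. Let $w$ be its orthogonal projection onto $V\cap V_C^\perp$, and put $z=\Pi Qx$ and $\zeta=\|z\|^2$. Then $w^\top z=x^\top z=1$, so $\|w\|^2\ge1/\zeta$.

The compression $\bar Q$ of $Q$ to $V$ has spectrum in $[1,\kappa]$, so $\zeta\ge1$. The inequality $(\bar Q-I)(\kappa I-\bar Q)\succeq0$ gives $\kappa\|x\|^2\le1+\kappa-\zeta$. Therefore
$$\|x_C\|^2=\|x\|^2-\|w_{\bar C}\|^2\le1+\frac{1-\zeta}{\kappa}-\frac{\gamma^2}{\zeta}.$$
Over $\zeta\ge1$, the right side is largest at $\zeta_0=\max(1,\gamma\sqrt\kappa)$, where it equals the right side of (3).

For equality, take a unit vector $w_0$ attaining $\gamma$ and a unit vector $y_0\in V_C$. Let $Q$ have eigenvalues $1$ and $\kappa$ on their span and be the identity on its orthogonal complement. Since $\zeta_0\in[1,\kappa]$, we can rotate the two eigenvectors so that $w_0^\top Q^{-1}w_0=1/\zeta_0$. Then $x=\sqrt{\zeta_0}\,Q^{-1}w_0$ is feasible and attains the bound.

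Finally, let $V=\mathbf 1^\perp$ and $|C|=k$. A vector $w\in V\cap V_C^\perp$ has a constant value $\alpha$ on $C$, and its other entries sum to $-k\alpha$. So $\|w_{\bar C}\|^2\ge k^2\alpha^2/(n-k)$, with equality when those entries are equal. Since $\|w_C\|^2=k\alpha^2$, we get $\gamma^2=k/n$. □

### 7.1 Discussion of the Earlier Bound

Suppose $K_{CC}$ is invertible and contains an active constraint $j$. Let $b_i^\top$ be the active rows restricted to $C$. Let $\lambda_i$ be the multiplier for an inequality, which is positive by invertibility, and let $\lambda_i=1$ for an equality.

Let $(x,y)$ solve the system with matrix $K_{CC}$ whose right side is the unit vector of constraint $j$. The inactive rows give $y_i=0$. The other rows give
$$\lambda_ib_i^\top x=\mathbf 1[i=j],\qquad Q_{CC}x+\sum_iy_ib_i=0 .$$
Hence
$$\|K_{CC}^{-1}\|\ge|y_j|=\lambda_j\,x^\top Q_{CC}x\ge\frac{\mu_{\min}(Q)}{\lambda_j\|b_j\|^2}\ge\frac{\mu_{\min}(Q)}{\max(\lambda^*,1)\,\Delta}.$$
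So the factor in (2) is at least $1$.

## 8 PROOF OF THEOREM 5.1

Every function $x$ on subsets of $[n]$ has a unique expansion $x(S)=\sum_{J\subseteq S}c_J$. Its *degree* is the largest $|J|$ with $c_J\ne0$. Its Horvitz–Thompson transform is
$$\hat x(C)=\sum_{J\subseteq C}\rho^{-|J|}c_J .$$
For $C$ as in Algorithm 1, we have $\mathbb E\hat x(C)=x([n])$.

*Proof.* The matrix $F(S)$ vanishes on $V^\perp$. On $V$, its eigenvalues are $(1-(1-\eta\lambda)^t)/\lambda$, where $\lambda\in[1,\kappa]$ ranges over the eigenvalues of the compression of $Q^{[S]}$. Thus
$$0\preceq F(S)\preceq I,\qquad\|F(S)-H_V(Q^{[S]})\|\le(1-\eta)^t. \tag{7}$$

The entries of $Q^{[S]}$ have degree at most $2$, so $F$ has degree at most $2t-2$. Let $c_J$ be its coefficients. If $S$ keeps each index of $C$ with probability $z$, then $\mathbb E[F(S)\mid C]=\sum_{J\subseteq C}z^{|J|}c_J$. The $\ell_i$ are the Lagrange weights that evaluate this polynomial at $z=1/\rho$. Hence $\mathbb E[\widetilde H\mid C]=\hat F(C)$ and $\mathbb E\widetilde H=F([n])$. The bias bound now follows from (7).

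The norm bound follows from (7) and
$$\sum_i|\ell_i|\le\sum_i\frac{(2t/\rho)^{2t}}{i!\,(2t-i)!}=\frac{(4t/\rho)^{2t}}{(2t)!}\le(2e/\rho)^{2t}.\qquad\square$$

The sub-blocks are independent given $C$. So for every unit vector $u$ we also have
$$\mathbb E\|\widetilde Hu\|^2\le\mathbb E\|\hat F(C)u\|^2+\xi. \tag{8}$$

## 9 PROOF OF THEOREM 5.2

For $\mathbb R^n$-valued set functions, define $\langle x,y\rangle=\mathbb E\,\hat x(C)^\top\hat y(C)$. In this section and the next, norms of set functions refer to this inner product. A constant matrix acts pointwise and commutes with the transform. It therefore keeps its norm, symmetry and semidefiniteness.

Let $\psi_i=(\mathbf 1[i\in C]-\rho)/\sqrt{\rho(1-\rho)}$. The products $\psi_J=\prod_{i\in J}\psi_i$ are orthonormal, and
$$\mathbf 1[i\in C]/\rho=1+\sqrt\beta\,\psi_i .$$
Split the $i$-th entry of $\hat x$ as $x_i^0+\psi_ix_i^1$, where neither $x_i^0$ nor $x_i^1$ depends on whether $i\in C$. This identifies $x$ with a pair of random vectors $(x^0,x^1)$. With $L^2$ inner products on the right,
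$$\langle x,y\rangle=\langle x^0,y^0\rangle+\langle x^1,y^1\rangle .$$

Define $(Dx)(S)=D_Sx(S)$. Write $x_i(S)=g(S)+\mathbf 1[i\in S]\,g'(S)$, where $g$ and $g'$ do not depend on whether $i\in S$. Then $x_i^0=\hat g+\hat g'$, and $(Dx)_i$ has transform $(1+\sqrt\beta\psi_i)(\hat g+\hat g')$. Consequently,
$$D(x^0,x^1)=(x^0,\sqrt\beta\,x^0),\qquad (D-D^*)(x^0,x^1)=\sqrt\beta\,(-x^1,x^0). \tag{9}$$
In particular, $\|Dx\|=\rho^{-1/2}\|x^0\|$.

Put $N=Q-I$ and $\mathcal Q=I+DND$, so that $(\mathcal Qx)(S)=Q^{[S]}x(S)$. Since $F=F\Pi$, it suffices to consider unit vectors $u\in V$ in (8). View $u$ as a constant function, and put $u_j=(I-\eta\Pi\mathcal Q)^ju$. The function $x(S)=F(S)u$ satisfies
$$x=\eta\sum_{j<t}u_j,\qquad\Pi\mathcal Qx=u-u_t,\qquad\langle x,u\rangle=u^\top F([n])u\le1. \tag{10}$$
By (8), it remains to bound $\|x\|^2$.

*Proof of the theorem.* For any $y$, put $y_\pm=(D\pm D^*)y$. Since $0\preceq N\preceq(\kappa-1)I$, equation (9) gives
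$$\langle y,DNDy\rangle=\tfrac14\langle y_+,Ny_+\rangle-\tfrac14\langle y_-,Ny_-\rangle\ge-\tfrac14\beta(\kappa-1)\|y\|^2 .$$
Thus $\langle y,\mathcal Qy\rangle\ge c\|y\|^2$. Also $\|\mathcal Q\|\le1+(\kappa-1)/\rho\le\kappa/\rho$. The functions $u_j$ take values in $V$, so
$$\|u_{j+1}\|^2\le(1-2c\eta+\eta^2\kappa^2/\rho^2)\|u_j\|^2=(1-c\eta)\|u_j\|^2 .$$
By (10), $c\|x\|^2\le\langle x,u-u_t\rangle$. This first gives $\|x\|\le2/c$, and then
$$c\|x\|^2\le1+(2/c)(1-c\eta)^{t/2}.\qquad\square$$

## 10 PROOF OF THEOREM 5.3

*Proof.* We keep the notation of Section 9. Implied constants depend only on $\rho$ and $\kappa$.

**Step 1: an energy inequality.** For any $y$, put $w=NDy$ and $z=\mathcal Qy$. By (9),
$$z^0=y^0+w^0,\qquad z^1=y^1+\sqrt\beta\,w^0 .$$
We have $\|N-(\sigma-1)I\|\le\sigma-1=\sigma a$. The $0$-component of $(N-(\sigma-1)I)Dy$ is $z^0-\sigma y^0$. Hence
$$\|z^0-\sigma y^0\|\le\sigma a\rho^{-1/2}\|y^0\|. \tag{11}$$
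Squaring and rearranging gives
$$\rho^{-1}\|y^0\|^2\le\frac{2(1-a)\langle y^0,z^0\rangle-(1-a)^2\|z^0\|^2}{\rho-a^2}.$$
On the other hand,
$$\|y^0\|^2+\|y^1-z^1\|^2=\|y^0\|^2+\beta\|z^0-y^0\|^2=\rho^{-1}\|y^0\|^2-2\beta\langle y^0,z^0\rangle+\beta\|z^0\|^2 .$$
Note that $M^*=\frac{1-a^2}{\rho-a^2}-\beta$, and put
$$\nu=\frac{(1-a)^2}{\rho-a^2}-\beta=\frac{(\rho-a)^2}{\rho(\rho-a^2)}\ge0 .$$
Combining these relations, we obtain
$$\|y^0\|^2+\|y^1-z^1\|^2\le(M^*+\nu)\langle y^0,z^0\rangle-\nu\|z^0\|^2. \tag{12}$$

**Step 2: the effect of the constraints.** Let $\delta=\sqrt{2t\chi(V)}$. If $y$ has degree at most $2t$, then $\hat y=\sum_{|J|\le2t}y_J\psi_J$ for some vectors $y_J$, and
$$\|y^1\|^2=\sum_J\|D_Jy_J\|^2,\qquad\|y^0\|^2=\sum_J\|(I-D_J)y_J\|^2 .$$
For these sets $J$, we have $\|D_J(I-\Pi)\|^2\le\operatorname{tr}(D_J(I-\Pi))\le\delta^2$. Also $D_J\Pi(I-D_J)=-D_J(I-\Pi)(I-D_J)$. It follows that
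$$\|(\Pi y)^0\|\le\|y^0\|+\delta\|y^1\|,\qquad\|(\Pi y)^1\|\le\delta\|y^0\|+\|y^1\|,\qquad\|((I-\Pi)y)^1\|\le\delta\|y\|. \tag{13}$$

**Step 3: the residuals decay.** The function $u_j$ has degree at most $2j$. Apply Step 1 to $y=u_j$, using (11), $\eta\sigma\le1$, and $\eta\sqrt\beta\|w^0\|\le\rho^{-1}\|y^0\|$. Then apply (13) to $y-\eta z$. For $j<t$, this gives the entrywise inequality
$$\begin{pmatrix}\|u_{j+1}^0\|\\ \|u_{j+1}^1\|\end{pmatrix}\le\begin{pmatrix}1&\delta\\ \delta&1\end{pmatrix}B\begin{pmatrix}\|u_j^0\|\\ \|u_j^1\|\end{pmatrix},\qquad B=\begin{pmatrix}1-\eta\sigma(1-a/\sqrt\rho)&0\\ 1/\rho&1-\eta\end{pmatrix}.$$
The matrix $B$ is nonnegative and triangular, with diagonal entries below $1$. So there is a positive vector $\omega$ with $B\omega<\omega$ entrywise. By continuity, there are $\delta_0>0$ and $r\in(0,1)$ such that $\left(\begin{smallmatrix}1&\delta\\\delta&1\end{smallmatrix}\right)B\omega\le r\omega$ whenever $t\chi(V)\le\delta_0$. Hence $\|u_j\|=O(r^j)$ for $j\le t$.

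**Step 4: conclusion.** Take $x$ from (10), and put $z=\mathcal Qx$ and $\tau=r^t+\delta$. By Step 3, both $\|x\|$ and $\|z\|$ are $O(1)$. The function $z=u-u_t+(I-\Pi)z$ has degree at most $2t$, and $u^1=0$. So (13) gives $\|z^1\|=O(\tau)$. Therefore
$$\langle x^0,z^0\rangle=\langle x,u-u_t\rangle+O(\tau)\le1+O(\tau),\qquad\|z^0\|^2\ge\|u-u_t\|^2-O(\tau)\ge1-O(\tau).$$
Applying (12) with $y=x$ gives $\|x\|^2\le M^*+O(\tau)$, and (8) finishes the proof. □

## 11 PROOF OF THEOREM 5.4

### 11.1 Upper Bounds

Run Algorithm 1 at a rate $\rho'<\rho$, with $t$ fixed. If $|C|>k_n$, return zero without reading $Q_{CC}$. Otherwise pad $C$ with unused indices. This is a block rule of size $k_n$. Its second moment is no larger than that of Algorithm 1. Its bias is larger by at most $(2e/\rho')^{2t}\Pr(|C|>k_n)$, which tends to zero.

Theorem 5.1 with $\rho'=\rho/2$, $\eta=1/\kappa$ and $t=\lceil\kappa\ln(2/\epsilon)\rceil$ gives the upper bound in (6). If $\rho>a^2$, take $\rho'\in(a^2,\rho)$ and apply Theorem 5.3. Letting $n\to\infty$, $R\to\infty$, $t\to\infty$ and $\rho'\uparrow\rho$, in this order, gives $\overline M(\epsilon)\le M^*$ for every $\epsilon>0$.

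### 11.2 Hiding a Small Instance

Write $Y^\circ$ for the off-diagonal part of a matrix $Y$. For a set function $g$ and sets $S\subseteq T$, put
$$\partial_Sg(T)=\sum_{U\subseteq S}(-1)^{|U|}g(T\setminus U).$$

**Lemma 11.1.** *Suppose $M=\underline M(\epsilon)<\infty$. Let $Q$ be an admissible $d\times d$ matrix, and let $\varphi(T)=(Q^{[T]})^{-1}$. Let $X\subseteq[d]$ contain each index independently with probability $\rho$. There are symmetric matrices $g(T,X)$, with means $\bar g(T)=\mathbb E_X\,g(T,X)$, such that for every $T\subseteq[d]$,*
$$\|\bar g(T)-\varphi(T)\|\le\epsilon,\qquad\mathbb E_X\,g(T,X)^2\preceq MI, \tag{14}$$
$$g(T,X)^\circ=\sum_{S\subseteq T}\beta^{|S|/2}\,\psi_S(X)\,\partial_S\bar g(T)^\circ. \tag{15}$$

*Proof.* Along a subsequence of $n$, take rules with bias at most $\epsilon$ and second moments $M_n\to M$. Let $\iota:[d]\to[n]$ be a uniformly random injection. Run the rule on the matrix that equals $Q^{[T]}$ at the positions $\iota$ and the identity elsewhere. Let $Y$ be the submatrix of the output at these positions. Put $X=\iota^{-1}(C)$ and $g_n(T,X)=\mathbb E[Y\mid X]$. Jensen's inequality gives $\mathbb Eg_n^2\preceq M_nI$.

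Let $\Sigma$ be the inverse of the $n\times n$ matrix, and let $Z_\perp$ be an orthonormal basis of $V_n^\perp$. The matrix (1) equals
$$\Sigma-\Sigma Z_\perp(Z_\perp^\top\Sigma Z_\perp)^{-1}Z_\perp^\top\Sigma .$$
Since $\Sigma$ is block diagonal, the second term has norm at most $\kappa d\chi(V_n)$ at the positions $\iota$. Hence $\|\mathbb Eg_n-\varphi(T)\|\le\epsilon+o(1)$.

Assign the picked indices to slots $1,\dots,k_n$ in the order picked. Assign the other indices to the remaining slots in increasing order. Let $\jmath(i)$ be the slot of $\iota(i)$.

Fix the rule's internal randomness. By induction over the picks, the run is determined by the restriction of $\jmath$ to $T\cap X$. So are the slot assignment and the output. In particular, $\iota$ can be recovered from $\jmath$, so $\iota\mapsto\jmath$ is a bijection on injections. Thus $\jmath$ is uniform and independent of the internal randomness. This has three consequences.

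1. The law of $X=\jmath^{-1}([k_n])$ tends to independent sampling at rate $\rho$.
2. Given $X$, the restriction of $\jmath$ to $T\cap X$ is a uniform injection into $[k_n]$. So for $i,j\in T\cap X$, the entry $g_n(T,X)_{ij}$ depends only on $T\cap X$.
3. Let $i\notin T\cap X$ and $j\ne i$. Given $X$, the internal randomness and the other values of $\jmath$, the output is fixed, while $\jmath(i)$ is uniform on at least $n'=\min(k_n,n-k_n)-d$ slots. Column $\iota(j)$ of the output has expected squared norm at most $M_n$. So $\mathbb E[Y_{ij}^2\mid X]\le M_n/(n'\Pr(X))\to0$.

The finitely many matrices $g_n(T,X)$ are bounded. Let $g$ be a subsequential limit. It satisfies (14), and by facts 2 and 3 and symmetry, $g^\circ$ depends only on $T\cap X$. We can therefore write
$$g(T,X)^\circ=\sum_{J\subseteq T\cap X}\rho^{-|J|}c_J=\sum_{J\subseteq T}c_J\prod_{i\in J}\big(1+\sqrt\beta\,\psi_i(X)\big).$$
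Then $\bar g(T)^\circ=\sum_{J\subseteq T}c_J$ and $\partial_S\bar g(T)^\circ=\sum_{S\subseteq J\subseteq T}c_J$. Expanding the products gives (15). □

### 11.3 Randomly Rotated Hessians

From now on, $H=Q^{-1}$ is $d\times d$. The Schur complement formula gives
$$\varphi([d]\setminus U)=H-H(H_{UU})^{-1}H+D_U ,$$
where $(H_{UU})^{-1}$ is padded with zeros. Hence, for $S\ne\emptyset$,
$$\partial_S\varphi([d])^\circ=(HW_SH)^\circ,\qquad W_S=-\sum_{\emptyset\ne U\subseteq S}(-1)^{|U|}(H_{UU})^{-1}. \tag{16}$$
The matrix $W_S$ is supported on $S\times S$, and we identify it with this block when convenient.

**Lemma 11.2.** *Let $H=O\Lambda O^\top$, where $O$ is Haar orthogonal and $\Lambda$ is deterministic and diagonal with entries in $[1/\kappa,1]$. Suppose that, as $d\to\infty$, the mean of these entries tends to $m$ and their variance tends to $m^2v>0$. Fix $S=[s]$. Then $H_{SS}\to mI$ and $(H^2)_{SS}\to m^2(1+v)I$ in probability. If $s\ge2$, then in distribution*
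$$d^{(s-1)/2}\,W_S\to m^{-1}v^{(s-1)/2}\,\Phi ,$$
*where $\Phi$ is a random $s\times s$ matrix with zero diagonal and $\mathbb E\|\Phi\|_F^2=s!$.*

*Proof.* The first $s$ rows of $O$ have the law of $(\Gamma^\top\Gamma)^{-1/2}\Gamma^\top$, where $\Gamma$ is a $d\times s$ standard Gaussian matrix. The first two claims follow from the law of large numbers.

Let $m_d=\operatorname{tr}\Lambda/d$. Apply Lyapunov's central limit theorem to the centered matrix $d^{-1/2}\Gamma^\top(\Lambda-m_dI)\Gamma$, and use $\Gamma^\top\Gamma/d\to I$. This shows that the entries of $\sqrt d\,H_{SS}$ above the diagonal converge jointly to $m\sqrt v\,\zeta_{ij}$, with independent standard Gaussians $\zeta_{ij}=\zeta_{ji}$.

With probability tending to one, each $(H_{UU})^{-1}$ has a convergent Neumann expansion around its diagonal. The expansion sums over walks $i_0,\dots,i_l$ in $U$ whose consecutive vertices differ, with weight
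$$(-1)^l\prod_{j=1}^lH_{i_{j-1}i_j}\Big/\prod_{j=0}^lH_{i_ji_j}.$$
In (16), a walk receives the coefficient $(-1)^{s+1}$ if it visits all of $S$, and $0$ otherwise. The shortest surviving walks are the Hamiltonian paths of $S$. The longer ones contribute $O(d^{-s/2})$ in probability.

The stated limit therefore holds with $\Phi_{ij}$ equal to the sum, over Hamiltonian paths from $i$ to $j$, of the product of the $\zeta$'s on the path. Distinct paths from $i$ to $j$ have distinct edge sets, so these products are orthonormal. There are $s!$ directed Hamiltonian paths in total. □

Our hard instance is $Q=P+\kappa(I-P)$, where $P$ is a uniformly random orthogonal projection of rank $\lfloor d/(\kappa+1)\rfloor$. For this instance, $m=2/(\kappa+1)$ and $m^2(1+v)=1/\kappa$. Thus
$$v=\frac{a^2}{1-a^2},\qquad\text{and}\qquad\beta v<1\iff\rho>a^2 .$$

### 11.4 The Exact Constant

Let $M_0=\lim_{\epsilon\downarrow0}\underline M(\epsilon)$, which exists by monotonicity. We show that $M_0\ge M^*$, and we may assume $M_0<\infty$.

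Fix $d$ and a realization of $P$, and apply Lemma 11.1 with $T=[d]$. By (14), $\mathbb E\|gP\|_F^2\le M_0\operatorname{tr}P$. Expand the left side by Parseval's identity in $X$. The constant coefficient of $g$ is $\bar g([d])$, and (15) determines every other coefficient up to a diagonal matrix. Now let $\epsilon\downarrow0$, so that $\bar g\to\varphi$. Using (16) and $HP=P$, we obtain
$$M_0\operatorname{tr}P\ge\operatorname{tr}P+\sum_{S\ne\emptyset}\beta^{|S|}\min_{\Lambda\text{ diagonal}}\|(HW_S+\Lambda)P\|_F^2 .$$
The passage to the limit is valid because each minimum is a squared distance to a fixed subspace, and hence is continuous.

Fix an integer $s_0$ and $\delta\in(0,1)$. Concentration on the sphere and a union bound show that the largest absolute entry of $P-(\operatorname{tr}P/d)I$ tends to zero in probability. So, with probability tending to one, every principal submatrix of $P$ of order at most $s_0+1$ is $\succeq(1-\delta)(\operatorname{tr}P/d)I$. Each row of $HW_S+\Lambda$ has at most $|S|+1$ nonzero entries. On this event, therefore,
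$$M_0\ge1+\frac{1-\delta}{d}\sum_{1\le|S|\le s_0}\beta^{|S|}\|(HW_S)^\circ\|_F^2. \tag{17}$$

We have
$$\|(HW_S)^\circ\|_F^2=\operatorname{tr}\big(W_S(H^2)_{SS}W_S\big)-\sum_{i\in S}(H_{SS}W_S)_{ii}^2 .$$
By Lemma 11.2, this tends to $v$ in probability when $|S|=1$. When $|S|=s\ge2$, its product with $d^{s-1}$ tends in distribution to $(1+v)v^{s-1}\|\Phi\|_F^2$.

Multiply (17) by the indicator of the event, which is invariant under permutations of coordinates, and take expectations. Apply exchangeability, $\binom ds\sim d^s/s!$, and Fatou's lemma as $d\to\infty$. Then let $\delta\downarrow0$ and $s_0\to\infty$. The result is
$$M_0\ge1+\beta v+(1+v)\sum_{s\ge2}\beta^sv^{s-1}.$$
If $\rho\le a^2$, the series diverges. Otherwise the right side equals
$$1+\frac{(1+\beta)\beta v}{1-\beta v}=1+\frac{(1-\rho)a^2}{\rho(\rho-a^2)}=M^* .$$
Together with Section 11.1, this proves (5).

### 11.5 Polynomial Growth Below the Threshold

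Let $\rho<a^2$, and fix $v'<v$ with $\beta v'>1$. Let $T\subseteq[d]$ contain each index independently with probability $q<1$. For a matrix-valued set function $g$, define the seminorms
$$|g|_s^2=\frac{\beta^s}{d}\,\mathbb E_T\sum_{S\subseteq T,\ |S|=s}\|\partial_Sg(T)^\circ\|_F^2 .$$

**Step 1: the seminorms of $\varphi$ are large.** Take the random hard instance. In passing from $Q$ to $Q_{TT}$, each of the eigenvalues $1$ and $\kappa$ loses multiplicity at most $d-|T|$. Fix $q$ close enough to $1$ that, with probability tending to one, the spectrum of $Q_{TT}^{-1}$ has variance at least $v'$ times its squared mean.

Condition on $T$ and on such a spectrum. The matrix $Q_{TT}^{-1}$ is then a Haar rotation of a fixed diagonal matrix. Apply (16) with this matrix as $H$, and keep only the corner $H_{SS}W_SH_{SS}$. For fixed $s\ge2$, Lemma 11.2 and Fatou's lemma give
$$\frac1{|T|}\,\mathbb E\sum_{S\subseteq T,\ |S|=s}\|\partial_S\varphi(T)^\circ\|_F^2\ge\kappa^{-2}(v')^{s-1}-o(1)\qquad\text{as }|T|\to\infty .$$
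The $o(1)$ is uniform over these spectra, because every sequence of them has a subsequence with convergent mean and variance.

Averaging gives $\liminf_d\mathbb E|\varphi|_s^2\ge q\kappa^{-2}\beta^s(v')^{s-1}$. So there is $c_0>0$ such that, for each $s\ge2$, some deterministic admissible $Q$ satisfies
$$|\varphi|_s\ge c_0(\beta v')^{s/2}. \tag{18}$$

**Step 2: a small bias cannot cancel them.** Let $M=\underline M(\epsilon)$, which is finite by Section 11.1, and apply Lemma 11.1 to this $Q$.

For any set function $g$, let $g_J$ be the coefficients of $g^\circ$ in the orthonormal basis $\prod_{i\in J}(\mathbf 1[i\in T]-q)/\sqrt{q(1-q)}$. Put $w_j(g)=d^{-1}\sum_{|J|=j}\|g_J\|_F^2$. The operator $\partial_S$ annihilates the basis functions with $J\not\supseteq S$. In the others, it replaces each factor indexed by $S$ with $(q(1-q))^{-1/2}$. Since $\Pr(S\subseteq T)=q^{|S|}$,
$$|g|_s^2=\alpha^s\sum_j\binom js\,w_j(g),\qquad\alpha=\frac\beta{1-q}. \tag{19}$$

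By (14) and (15), $\sum_{l\ge0}|\bar g|_l^2\le M$. Summing (19) over all orders then gives $w_j(\bar g)\le M(1+\alpha)^{-j}$.

We also have $w_j(\varphi)\le(1-1/\kappa)^j$. This is clear for $j=0$. For $j\ge1$, take $F$ from (4) with $V=\mathbb R^d$, $\eta=1/\kappa$ and $t=\lceil j/2\rceil$. It has degree less than $j$, and by (7) it is uniformly within $(1-1/\kappa)^{j/2}$ of $\varphi$.

Define $r\in(0,1)$ by $r^2=\max\{1-1/\kappa,\ 1/(1+\alpha)\}$. Then $w_j(\bar g-\varphi)^{1/2}$ is at most $(1+\sqrt M)r^j$. By (14), it is also at most $\epsilon$. Multiply these two bounds, insert the result in (19), and use $\sum_j\binom jsr^j\le(1-r)^{-s-1}$. This gives
$$|\bar g-\varphi|_s^2\le\epsilon(1+\sqrt M)L^{s+1},\qquad L=\frac{1+\alpha}{1-r}.$$

The constants $c_0$ and $L$ depend only on $\rho$ and $\kappa$. For small $\epsilon$, choose $s$ to be the largest integer with $\epsilon L^{s+1}\le1$. By (18) and the triangle inequality,
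$$c_0(\beta v')^{s/2}\le|\bar g|_s+|\bar g-\varphi|_s\le1+2\sqrt M .$$
Since $\beta v'>1$ and $s\ge\ln(1/\epsilon)/\ln L-2$, this proves the lower bound in (6). □
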